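# Time Reversal Decides Which Periodic Update Schemes of Local Decentralized SGD Avoid Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local decentralized SGD (LD-SGD) interleaves local steps and gossip steps according to an update scheme. Li, Yang, Wang and Zhang proved that every scheme with short enough gaps finds approximate critical points of a non-convex objective. We ask how far this can be strengthened to exclude strict saddles. For periodic schemes the answer is a dichotomy. If the scheme reads the same backwards and the gossip matrix is positive semidefinite, then with exact gradients and a small learning rate almost no run converges to a strict saddle. For every other periodic scheme, on every network and at every small learning rate, some $L$-smooth problem has an attracting saddle with curvature arbitrarily close to $-L$. For arbitrary schemes with gap at most $\tau$ in dimension $d$, the negative curvature at a limit is at most $44\,d\eta L^2\tau/(1-\rho)$ for almost every initial point, where $\eta$ is the learning rate and $1-\rho$ the spectral gap. As $\eta\to0$, this is sharp in all parameters, including $d$. Both schemes proposed by Li et al. avoid saddles, but restarting their decaying scheme periodically destroys this property.

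**Index Terms:** Decentralized Optimization, Local Updates, Saddle Points, Lower Bounds

## I. Introduction

Consider $n\ge2$ nodes that cooperate to solve
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{k=1}^n f_k(x),$$
where $f_k$ is smooth, possibly non-convex, and known only to node $k$. In LD-SGD [1], every node takes a gradient step at every iteration. It averages with its neighbors only at the iterations in a prescribed set $\mathcal I$, called the update scheme.

Li et al. [1] bound the gradient norm for an arbitrary scheme. As they observe, such a bound does not distinguish local minima from saddles. Gradient descent has a stronger guarantee: it almost never converges to a strict saddle [2]. Similar results hold when the nodes communicate at every step [3], [4]. With short gaps and a small learning rate, LD-SGD is a small perturbation of gradient descent, so one might expect every scheme to inherit this guarantee.

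We show that it depends on the order of the gaps. Let two nodes average their models after 1, 2 and 3 steps, cyclically. However small the learning rate, there is a problem on which they converge to a strict saddle from every initial point. If they average only once every 6 steps, this happens on no problem.

Our main theorem classifies all periodic schemes. At small learning rates, the worst negative curvature that can attract a non-null set of initial points is $0$ if the scheme is invariant under time reversal. Otherwise it is $L$, the largest value that smoothness allows. We then find the sharp guarantee for arbitrary schemes in a fixed dimension. Finally, we apply these results to the two schemes of [1].

## II. Related Work

### A. Update schemes

First-order rates are known for periodic gossip [5] and for changing topologies [6]. Non-uniform averaging intervals are studied in [7], [8], and lower bounds for convex Local SGD in [9], [10]. These results concern gradient norms or function values. They do not address the curvature at a limit.

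### B. Saddle avoidance

Lee et al. [2] deduce saddle avoidance from the center-stable manifold theorem, and Muşat and Boumal [11] give a non-autonomous version. Noisy decentralized methods are treated in [12], [13]. Multiplicative sampling noise can make SGD converge to a local maximum [14]. Our examples need no noise.

### C. Matrix tools

We use Kahan's nilpotent matrix whose symmetric part is much larger than its skew part [15]. We also lower the growth rate of a matrix product by sending a fast subspace into a slow one, an idea that we take from Bochi and Morris [16]. That time reversal makes a linear response symmetric is the principle behind Onsager reciprocity [17]. Reversible words also appear in Johnson and Hillar's study of positive eigenvalues of words in two positive definite matrices [18]. Our invariant-cone arguments are standard in hyperbolic dynamics.

### D. Most related work

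Daneshmand, Scutari and Kungurtsev [3] prove second-order guarantees for decentralized gradient descent and gradient tracking. Iakovidou and Wei [4] allow several gossip steps per gradient step. Neither paper has local updates, and their analyses of decentralized gradient descent rely on an auxiliary function that the iteration decreases. We know of no earlier classification of update schemes by saddle avoidance, and of no earlier sharp bound on the curvature of the saddles that a scheme can stabilize.

## III. Notation and Preliminaries

### A. Decentralized system

The gossip matrix $W\in\mathbb R^{n\times n}$ is symmetric, entrywise nonnegative and stochastic. With $Q=\frac1n\mathbf 1\mathbf 1^\top$, we assume $\rho:=\|W-Q\|<1$. The choice $W=Q$ gives Local SGD.

### B. Notation

We stack the local variables as $\mathbf x=(x^{(1)},\dots,x^{(n)})$, with average $\bar x$ and norm $\|\mathbf x\|^2=\frac1n\sum_k\|x^{(k)}\|^2$. The matrix $W$ acts on the node index. Given symmetric matrices $H_1,\dots,H_n$, we write $H$ for their block diagonal matrix and $\bar H$ for their average. Matrix norms are operator norms, and $r(\cdot)$ is the spectral radius.

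For $\mathcal I\subset\mathbb N$, let $w_t=1$ if $t\in\mathcal I$ and $w_t=0$ otherwise. Put $W_t=W^{w_t}$ and $\rho_{s,t-1}=\rho^{w_s+\dots+w_{t-1}}$, with $0^0=1$. Throughout, the scheme has *gap at most* $\tau$, meaning that any $\tau$ consecutive steps include a communication. We set
$$K=\frac{\tau}{1-\rho},\qquad \varepsilon=\eta LK .$$
Theorems 1 and 2 of [1] give a first-order guarantee whenever $\varepsilon<1/(4\sqrt2)$.

### C. LD-SGD

All nodes start at a common point $\bar x_1$ and iterate
$$\mathbf x_{t+1}=W_t\big(\mathbf x_t-\eta\nabla F(\mathbf x_t)-\eta\xi_t\big),\qquad \nabla F(\mathbf x)=\big(\nabla f_k(x^{(k)})\big)_{k}. \tag{1}$$
Here $\xi_t$ is the gradient noise. We write LD-GD for the case $\xi_t=0$. A point $x^*$ is a *shared critical point* if $\nabla f_k(x^*)=0$ for all $k$. When local steps recur, these are the only possible limits.

**Lemma 1.** *Suppose that $\mathbb N\setminus\mathcal I$ is infinite. If the iterates $\mathbf x_t$ of LD-GD converge, then all nodes converge to the same shared critical point.*

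*Proof.* Passing to the limit in (1) along $t\notin\mathcal I$ gives $\nabla F(\mathbf x_\infty)=0$. The limit along $t\in\mathcal I$ then gives $W\mathbf x_\infty=\mathbf x_\infty$. ∎

## IV. Saddle Points of LD-SGD

### A. Assumptions

Fix $L,\kappa>0$. An *instance* is a family $f_1,\dots,f_n$ that satisfies the following two assumptions. They are the assumptions on the objectives in [1], with $C^2$ regularity added. Our positive results use only the first.

**Assumption 1 (Smoothness).** Each $f_k$ is $C^2$, with $\|\nabla^2f_k\|\le L$.

**Assumption 2 (Heterogeneity).** The function $f$ is bounded below, and $\frac1n\sum_k\|\nabla f_k-\nabla f\|^2\le\kappa^2$ everywhere.

**Definition 1 (Trap depth).** The *depth* of $x^*$ is $\max\{0,-\lambda_{\min}(\nabla^2f(x^*))\}$. Given $W$ and $\eta$, let $\mathsf D_d(\mathcal I)$ be the supremum of all $\gamma\ge0$ with the following property: on some instance in dimension $d$, the initial points from which LD-GD converges to a shared critical point of depth at least $\gamma$ form a set that is not Lebesgue null. Put $\mathsf D(\mathcal I)=\sup_d\mathsf D_d(\mathcal I)$.

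Always $0\le\mathsf D\le L$. The value $\mathsf D=0$ means that on every instance, almost no run converges to a shared critical point that is a strict saddle.

**Definition 2 (Reversibility).** Let $\mathcal I$ have period $P$, and extend $w_t$ periodically to $\mathbb Z$. The scheme is *reversible* if there is an integer $c$ such that $w_{c-t}=w_t$ for all $t$.

Equivalently, the cyclic sequence of gaps equals its mirror image. The gaps $(1,2,3)$ give an irreversible scheme.

At a shared critical point with Hessians $H_k$, the derivative of one period of LD-GD is
$$\mathcal M=W_PG\cdots W_2G\,W_1G,\qquad G=I-\eta H .$$

### B. Main results

**Theorem 1 (Periodic schemes).** *Let $\mathcal I$ have period $P$.*

*(a) Suppose that $\mathcal I$ is reversible, $W\succeq0$, and $\eta L\le 1/(20P\max\{P,K\}^2)$. Then*
$$\mathsf D(\mathcal I)=0 .$$
*Moreover, $r(\mathcal M)\ge(1+\eta\gamma)^P$ at every shared critical point of depth $\gamma>0$.*

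*(b) Suppose that $\mathcal I$ is irreversible and $\varepsilon\le1$. Then, for every $W$,*
$$\mathsf D(\mathcal I)=L .$$
*More precisely, for every $\gamma<L$, some instance has a shared critical point of depth at least $\gamma$ with $r(\mathcal M)<1$. Its local Hessians can be taken arbitrarily close to each other.*

Thus a reversible scheme repels from a saddle at least as fast as centralized gradient descent does. An irreversible scheme admits no dimension-free second-order guarantee beyond the trivial one. It can even make a saddle attract every run.

**Corollary 1 (A globally attracting saddle).** *Let $\mathcal I$ be periodic and irreversible, and let $\varepsilon\le1$. There are $d$, $c>0$ and $\theta\in(0,1)$ such that for every $R>0$ some functions $f_k$ satisfying Assumption 1 have the following properties.*

1. *The average $f$ is coercive and has exactly three critical points: a strict saddle at $0$ and two global minimizers at distance $\sqrt3R$ from it.*
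2. *For every initial point and every noise with $\mathbb E\|\xi_t\|^2\le\sigma^2$,*
$$\big(\mathbb E\|\mathbf x_t\|^2\big)^{1/2}\le c\,\theta^{t}\|\bar x_1\|+c\,\sigma .$$

Here $\nabla f_k-\nabla f$ is linear, so the heterogeneity is bounded only on bounded sets. A cutoff gives Assumption 2 with a finite $\kappa$, leaves $f$ unchanged, and preserves convergence of LD-GD to the saddle from any prescribed ball. The proofs are in Appendix A.

### C. A guarantee for every scheme

In a fixed dimension, a weaker guarantee holds without periodicity or symmetry.

**Theorem 2 (Arbitrary schemes).**

*(a) If $\varepsilon\le1/20$, then every scheme with gap at most $\tau$ satisfies*
$$\mathsf D_d(\mathcal I)\le 44\,\frac{d\,\eta L^2\tau}{1-\rho}.$$

*(b) Suppose that $W\phi=\rho\phi$, where $\phi\perp\mathbf 1$ and $\max_k|\phi_k|=1$. Put $\omega=\frac1n\sum_k\phi_k^2$. Let $\tau\ge2$ and $d\ge500$. There is $\varepsilon_0(d,\omega)>0$ such that, whenever $\varepsilon\le\varepsilon_0(d,\omega)$, some periodic scheme with gap at most $\tau$ satisfies*
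$$\mathsf D_d(\mathcal I)\ge\frac{\omega}{4000}\cdot\frac{d\,\eta L^2\tau}{1-\rho}.$$
*This scheme can be chosen reversible.*

For a translation-invariant $W\succeq0$ on a ring, torus, hypercube or complete graph, the real part of a character gives $\omega\ge1/2$. The two bounds then match up to an absolute constant.

The period of the scheme in (b) grows as $\eta$ decreases. Hence the learning-rate threshold in Theorem 1(a) must depend on the period. The proof of Theorem 2 is in Appendix B.

## V. Two Update Schemes Revisited

### A. Multiple decentralized steps

The first scheme of [1], denoted $\mathcal I^1$, alternates $I_1\ge0$ local steps with $I_2\ge1$ communicating steps. It is reversible and has gap $\tau=I_1+1$. For this scheme, the learning-rate condition of [1] suffices up to a constant factor.

**Theorem 3.** *Let $W\succeq0$ and $\eta L<1$. For $\mathcal I^1$, every shared critical point of depth $\gamma>0$ has $r(\mathcal M)\ge(1+\eta\gamma)^{I_1+I_2}$. If $\varepsilon\le1/20$, then $\mathsf D(\mathcal I^1)=0$.*

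### B. Decaying local updates

The second scheme, $\mathcal I^2$, replaces $I_1$ by $\lfloor I_1/2\rfloor$ after a fixed number of rounds, until no local steps remain. Its *restarted* version spends at least one round at $I_1=0$, returns to the initial value of $I_1$, and repeats this cycle.

**Theorem 4.** *Let $W\succeq0$ and $\varepsilon\le1/20$. Then $\mathsf D(\mathcal I^2)=0$. If the initial value of $I_1$ is at least $2$, the restarted scheme has $\mathsf D=L$.*

Both theorems are proved in Appendix C.

## VI. Discussion

### A. Why time reversal matters

Differences between local Hessians turn a displacement of the average into disagreement, which later acts back on the average. For a reversible scheme, this feedback is a symmetric matrix that only adds repulsion. An irreversible scheme permits a skew part. The skew part is tiny, but in high dimension a tiny skew perturbation can move the eigenvalues of a symmetric matrix by a large amount.

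### B. More communication can hurt

Averaging at the times $6$ modulo $6$ gives $\mathsf D=0$. Averaging at the times $1,3,6$ modulo $6$ gives $\mathsf D=L$. The extra rounds improve all three error quantities $A_T,B_T,C_T$ of [1]. Making those quantities small is therefore not enough to avoid saddles.

### C. Scope of the results

The theorems concern limits at a constant learning rate, and the positive results assume exact gradients. The saddle in Corollary 1 is shallow.

The deep traps of Theorem 1(b) need dimension $\Omega(1/\varepsilon)$ by Theorem 2(a), and our construction uses far more. They also need large transients. On a quadratic of depth $\gamma$, Lemma 2 below shows that a run started on the most negative eigenvector satisfies
$$\|\bar x_{t+1}\|\ge\tfrac12(1+\eta\gamma)^t\|\bar x_1\|\qquad\text{for } t\le1/(30\varepsilon\eta L).$$
Such a run first moves away from the saddle and is then brought back.

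### D. Effect of the gossip matrix

The condition $W\succeq0$ cannot be dropped from Theorem 1(a). Take $n=2$, $d=1$, $\mathcal I=\mathbb N$ and $H_1=-H_2=c$ with $0<\eta c<1$. Let $W$ have second eigenvalue $-\rho<0$. The characteristic polynomial of $\mathcal M$ is
$$z^2-(1-\rho)z-\rho(1-\eta^2c^2),$$
and both roots lie in $(-1,1)$. Lowering both curvatures slightly gives an attracting local maximum.

## VII. Conclusion

For periodic schemes, semidefinite gossip and small learning rates, LD-GD avoids strict saddles exactly when its scheme is reversible. For general schemes, the best guarantee on the negative curvature at a limit is of order $d\eta L^2\tau/(1-\rho)$ as $\eta\to0$. We leave open the case of independent random communication times, which are reversible only in distribution.

## Appendix A. Proof of the Main Result

### A. Additional notation

Suppose that $\mathcal I$ has period $P$, with $m$ communications per period. Let $\mathcal E$ be the space of $P$-periodic sequences in $\mathbb R^n$, with the inner product averaged over times and nodes. Transposes denote adjoints for these averaged inner products. Define
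$$(Sy)_{t+1}=W_ty_t .$$
The operator $S$ preserves the orthogonal decomposition $\mathcal E=\mathcal E_0\oplus\mathcal E_1\oplus\mathcal E_2$, whose parts are as follows.

- $\mathcal E_0$ consists of the sequences that are constant over both times and nodes. On it, $S=I$.
- $\mathcal E_1$ consists of the sequences that are constant over nodes and have time average zero. On it, $S$ is orthogonal, and its eigenvalues are the $P$-th roots of unity other than $1$.
- $\mathcal E_2$ consists of the sequences with node average zero at every time. On it, $\|S^j\|\le\rho^{\lfloor j/\tau\rfloor}$ and $\|S^P\|\le\rho^m$.

Let $S_\perp$ be the restriction of $S$ to $\mathcal E_\perp=\mathcal E_1\oplus\mathcal E_2$. We use the same symbols for vector-valued sequences.

### B. Useful lemmas

The difference of two runs of LD-GD satisfies a recursion
$$\mathbf y_{t+1}=W_t(I-\eta H_t)\mathbf y_t, \tag{2}$$
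where $H_t$ is symmetric and block diagonal, with $\|H_t\|\le L$. So does the derivative of a run with respect to its initial point. Let $u_t$ be the node average of $\mathbf y_t$, and let $\mathbf v_t=(I-Q)\mathbf y_t$. Since
$$\rho_{t,t+j-1}\le\rho^{\lfloor j/\tau\rfloor}\le e^{1-j/K},\tag{3}$$
the weights $a_t=\sup_{j\ge0}e^{j/K}\rho_{t,t+j-1}$ lie in $[1,3]$. Put $q_t=a_t\|\mathbf v_t\|$, and define the cone
$$\mathcal K_t=\{\mathbf y: a_t\|\mathbf v\|\le10\varepsilon\|u\|\}.$$
Every consensus vector belongs to $\mathcal K_1$.

**Lemma 2 (Invariant cone).** *Let $\varepsilon\le1/20$, and let $\mathbf y_t$ solve (2).*

*(i) If $\mathbf y_t\in\mathcal K_t$, then $\mathbf y_{t+1}\in\mathcal K_{t+1}$, and*
$$\|u_{t+1}-(I-\eta\bar H_t)u_t\|\le10\varepsilon\eta L\|u_t\|,\qquad\|u_{t+1}\|\ge\Big(1-\frac3{40K}\Big)\|u_t\|.$$

*(ii) If $10\varepsilon\|u_t\|\le q_t$, then $q_{t+1}\le(1-\frac1{10K})q_t$.*

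*Proof.* From (2),
$$\|\mathbf v_{t+1}\|\le\rho^{w_t}\big((1+\eta L)\|\mathbf v_t\|+\eta L\|u_t\|\big).$$
Also $\rho^{w_t}a_{t+1}\le e^{-1/K}a_t$, $e^{-1/K}\le1-\frac1{2K}$ and $\eta L=\varepsilon/K$. Therefore
$$q_{t+1}\le\Big(1-\frac2{5K}\Big)q_t+\frac{3\varepsilon}K\|u_t\|.\tag{4}$$
This proves (ii).

The two displayed bounds in (i) follow from $\|u_{t+1}-(I-\eta\bar H_t)u_t\|\le\eta L\|\mathbf v_t\|$. Then (4) gives
$$q_{t+1}\le10\varepsilon\Big(1-\frac1{10K}\Big)\|u_t\|\le10\varepsilon\|u_{t+1}\|.\qquad∎$$

The usual argument of [2] does not apply directly here. The initial states lie in a $d$-dimensional subspace of $\mathbb R^{nd}$, and $W$ may be singular. The next lemma handles both difficulties.

**Lemma 3 (Instability implies avoidance).** *Let $\varepsilon\le1/20$, and let $\mathcal I$ have period $P$ from time $t_0$ on. Form $\mathcal M$ over the period that starts at $t_0$. The initial points from which LD-GD converges to a shared critical point with $r(\mathcal M)>1$ form a null set.*

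*Proof.* Fix such a point $x^*$, and write $\mathcal K=\mathcal K_{t_0}=\mathcal K_{t_0+jP}$. Decompose $\mathbb R^{nd}=E^u\oplus E^{cs}$ according to the eigenvalues of $\mathcal M$ of modulus greater than $1$ and at most $1$.

*Step 1: no $d$-dimensional subspace lies in $\mathcal K\cap E^{cs}$.* Run (2) from time $t_0$ with the Hessians at $x^*$. The initial vectors for which $u_T=0$ form a subspace of dimension at least $nd-d$. By Lemma 2(i), their solutions satisfy $10\varepsilon\|u_t\|\le q_t$ for $t_0\le t\le T$. Letting $T\to\infty$ along a subsequence gives a subspace $Z$ of dimension $nd-d$ on which this inequality holds for all $t\ge t_0$.

By Lemma 2(ii), solutions starting in $Z$ are $O((1-\frac1{10K})^t)$. Thus $Z\subset E^{cs}$, and the lower bound in Lemma 2(i) gives $Z\cap\mathcal K=\{0\}$. A $d$-dimensional subspace of $\mathcal K\cap E^{cs}$ would be complementary to $Z$. This would force $E^u=\{0\}$, a contradiction.

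*Step 2: runs that stay near $x^*$.* Choose norms in which $\mathcal M$ expands $E^u$ by at least $\mu$ and has norm at most $\mu'$ on $E^{cs}$, where $1<\mu'<\mu$. By Step 1 and compactness, there is $\theta>0$ such that no $d$-dimensional subspace of $\mathcal K$ lies in
$$\mathcal C=\{\mathbf y:|\mathbf y^u|\le\theta|\mathbf y^{cs}|\}.$$
On a small ball $\mathcal B$ around $(x^*,\dots,x^*)$, the period map differs from $\mathcal M$ by a map with arbitrarily small Lipschitz constant. Suppose that two of its orbits stay in $\mathcal B$. If their difference were outside $\mathcal C$, it would remain outside $\mathcal C$ and its $E^u$ component would grow geometrically. Hence the difference lies in $\mathcal C$.

*Step 3: the exceptional set is null.* Let $\Omega$ be the set of initial points with $\mathbf x_{t_0+jP}\in\mathcal B$ for all $j\ge j_0$. Suppose that $\Omega$ has positive measure, and take a density point in $\Omega$. Every direction at that point is a limit of secant directions of $\Omega$. So the derivative of $\bar x_1\mapsto\mathbf x_{t_0+j_0P}$ there has range in $\mathcal C$. By Lemma 2(i), this range is a $d$-dimensional subspace of $\mathcal K$. This contradicts the choice of $\theta$.

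Countably many balls $\mathcal B$ cover all the points in question. Taking the union over these balls and over $j_0$ completes the proof. ∎

**Lemma 4 (From quadratics to instances).** *Let $\|H_k\|<L$ for all $k$. If every run of LD-GD on the functions $\frac12x^\top H_kx$ tends to $0$, then $\mathsf D_d(\mathcal I)\ge-\lambda_{\min}(\bar H)$.*

*Proof.* Take a smooth $\varphi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put
$$\chi(x)=\varphi\big(\theta\log(\|x\|/R)\big),\qquad f_k(x)=\tfrac12\chi(x)\,x^\top H_kx .$$
For $\theta\le1$, we have $\|\nabla\chi\|=O(\theta/\|x\|)$ and $\|\nabla^2\chi\|=O(\theta/\|x\|^2)$. Hence $\nabla^2f_k=\chi H_k+O(\theta L)$, and Assumption 1 holds for small $\theta$. The supports shrink with $R$, so Assumption 2 holds for small $R$.

By linearity, the quadratic runs satisfy $\sup_t\|\mathbf x_t\|\le c\|\bar x_1\|$ for some $c$. Runs that start close enough to $0$ therefore never leave the region where $\chi=1$. ∎

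Next we describe the response of a stable quadratic to a force. For symmetric $B_1,\dots,B_n\in\mathbb R^{p\times p}$ and $z>\|B\|$, let
$$\Gamma_j=\frac1P\sum_{t=0}^{P-1}W_{t+j}BW_{t+j-1}B\cdots BW_{t+1},\qquad\Gamma(z)=\sum_{j\ge1}z^{-j}\Gamma_j .$$
The matrix $\Gamma_j$ is the compression of $(SB)^{j-1}S$ to the sequences that are constant in time.

**Lemma 5 (Irreversibility gives a skew response).** *Let $\mathcal I$ be irreversible. Let $J=[\alpha,\beta]$ with $\alpha>0$, and let $J_0\subset(0,\alpha)$ be a nonempty open interval. There are $p$, symmetric matrices $B_k$ with spectra in $J_0$, and vectors $\mathbf a,\mathbf b\in(\mathbb R^p)^n$ such that*
$$s(z):=\langle\mathbf a,\Gamma(z)\mathbf b\rangle-\langle\mathbf b,\Gamma(z)\mathbf a\rangle>0\qquad\text{for all }z\in J .$$

*Proof.* Taking direct sums and scaling $\mathbf a$ shows that the attainable functions $s$ form a linear subspace of $C(J)$. Suppose that it contains no strictly positive function. By the Hahn–Banach and Riesz theorems, some nonzero positive measure $\mu$ annihilates it. With $\mu_j=\int z^{-j}d\mu>0$, this means
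$$\sum_{j\ge1}\mu_j(\Gamma_j-\Gamma_j^\top)=0$$
for every $p$ and all symmetric $B_k$ with spectra in $J_0$.

The left side is real analytic in $B$ on the convex set $\|B\|<\alpha$, so it vanishes on that whole set. Since $\Gamma_j$ is homogeneous of degree $j-1$ in $B$, each term vanishes. In particular, $\Gamma_P=\Gamma_P^\top$ for all symmetric $B_k$ of every size.

Choose nodes $i\ne i'$ with $W_{ii'}>0$. Let $k_0,\dots,k_P$ be a walk on $\{i,i'\}$ that changes node at step $l$ exactly when $w_l=1$. Take $p=P$ and
$$B_k=\sum_{1\le l<P,\ k_l=k}\big(e_{l+1}e_l^\top+e_le_{l+1}^\top\big).$$
Then $e_P^\top B_{j_{P-1}}\cdots B_{j_1}e_1$ equals $1$ if $j_l=k_l$ for all $l$, and equals $0$ otherwise. Compare the $(P,1)$ entries of the $(k_P,k_0)$ blocks of $\Gamma_P$ and $\Gamma_P^\top$. This gives
$$\sum_{t=0}^{P-1}\prod_{l=1}^P(W_{t+l})_{k_lk_{l-1}}=\sum_{c=0}^{P-1}\prod_{l=1}^P(W_{c-l})_{k_lk_{l-1}} .$$
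All terms are nonnegative, and the term $t=0$ is positive. So some term on the right is positive, which requires $w_{c-l}\ge w_l$ for $l=1,\dots,P$. Both sequences sum to $m$, so they are equal. This contradicts irreversibility. ∎

**Lemma 6 (Kahan's example [15]).** *Let $\alpha<z_0<\beta$ and $\delta>0$. There is a real matrix $Z$ whose only eigenvalue is $z_0$ and whose symmetric part $A_0$ satisfies*
$$\alpha I\preceq A_0,\qquad\lambda_{\max}(A_0)=\beta,\qquad\|Z-A_0\|\le\delta^3 .$$

*Proof.* Let $N$ be the $\ell\times\ell$ matrix with $N_{ij}=1/(j-i)$ for $j>i$ and zeros elsewhere. Its symmetric and skew parts are Toeplitz matrices. Their symbols are
$$\sum_{j\ge1}\frac{\cos j\vartheta}j\ge-\log2\qquad\text{and}\qquad \mathrm i\sum_{j\ge1}\frac{\sin j\vartheta}j,$$
and the second has modulus at most $\pi/2$. Testing on the all-ones vector shows that the largest eigenvalue $\Lambda_\ell$ of the symmetric part tends to infinity. Take $Z=z_0I+(\beta-z_0)N/\Lambda_\ell$ with $\ell$ large. ∎

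### C. Proof of Theorem 1(a)

The hypothesis gives $\varepsilon\le1/20$. By Lemma 3, it suffices to prove the bound on $r(\mathcal M)$. The case $\mathcal I=\mathbb N$ is covered by Theorem 3, so assume that each period contains a local step. Put $N=\max\{P,K\}$.

With respect to $(\mathcal E_0\oplus\mathcal E_\perp)\otimes\mathbb R^d$, write
$$H=\begin{pmatrix}\bar H&C^\top\\C&D\end{pmatrix},\qquad\|C\|,\|D\|\le L .$$
For real $z\ge1$, let $R(z)=(z-S_\perp)^{-1}S_\perp$. Its norm is at most $P/4$ on $\mathcal E_1$. On $\mathcal E_2$ it equals $\sum_{j\ge1}z^{-j}S^j$, which has norm at most $K$. Thus $\|R(z)\|\le N$.

Eliminating the $\mathcal E_\perp$ component shows that $z$ is an eigenvalue of $SG$ if and only if $z-1$ is an eigenvalue of
$$\Theta(z)=-\eta\bar H+\eta^2C^\top\big(I+\eta R(z)D\big)^{-1}R(z)\,C .$$

*The matrix $\Theta(z)$ is symmetric.* Let $w_{c-t}=w_t$, and define $(\mathcal Jy)_t=y_{c+1-t}$. This orthogonal involution satisfies $\mathcal JS\mathcal J=S^\top$ and commutes with $D$. The sequences $Cu$ are constant in time, so $\mathcal JC=C$. Each term of the Neumann series for $\Theta$ therefore satisfies
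$$C^\top(RD)^jRC=C^\top(R^\top D)^jR^\top C=\big(C^\top(RD)^jRC\big)^\top .$$

*The feedback adds repulsion.* Put $z_1=1+\eta\gamma\le2$. Each $y=Cu$ is constant in time and has node average zero. Since $W\succeq0$,
$$\langle y,S^jy\rangle=\frac1P\sum_t\langle y,W^{w_{t+1}+\dots+w_{t+j}}y\rangle\ge0 .$$
For $j=1$, the local step makes this at least $\|y\|^2/P$. Hence $\langle y,R(z_1)y\rangle\ge\|y\|^2/(2P)$. On the other hand,
$$\|(I+\eta RD)^{-1}R-R\|\le2\eta LN^2\le\frac1{10P}.$$
It follows that $\Theta(z_1)\succeq-\eta\bar H$, so $\lambda_{\max}(\Theta(z_1))\ge z_1-1$.

The function $\lambda_{\max}(\Theta(z))$ is continuous and bounded on $[1,\infty)$. It therefore equals $z-1$ at some $z\ge z_1$. An eigenvector of $SG$ for this $z$ satisfies $z\mathbf y_{t+1}=W_tG\mathbf y_t$. Thus $\mathbf y_1\ne0$ and $\mathcal M\mathbf y_1=z^P\mathbf y_1$. ∎

### D. Proof of Theorem 1(b)

We couple an unstable block weakly to the stable block of Lemma 5. We then tune the coupling so that the unstable block evolves exactly by Kahan's matrix.

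*Step 1: parameters.* Irreversibility implies $\tau\ge2$, so $\eta L\le1/2$. Fix $\max\{\gamma,0\}<\gamma'<L$ and put $\beta=1+\eta\gamma'$. Since $P\le m\tau$ and $\varepsilon\le1$,
$$\rho^m\beta^P<e^{m(\eta L\tau-(1-\rho))}\le1 .$$
Choose $\alpha$ and $z_0$ with
$$1-\eta L/3<\alpha<z_0<1,\qquad\rho^m\beta^P<\alpha^P .$$
Let $J=[\alpha,\beta]$, and let $J_0$ be any open subinterval of $(1-2\eta L/3,\,1-\eta L/3)$. Take $B,\mathbf a,\mathbf b,s$ from Lemma 5. Put $s_0=\min_Js>0$ and $g(z)=\langle\mathbf a,\Gamma(z)\mathbf a\rangle$.

For a small $\delta>0$, take $Z,A_0\in\mathbb R^{\ell\times\ell}$ from Lemma 6. Below, $O(\cdot)$ refers to operator norms. Its constants depend only on the objects fixed in the previous paragraph. In particular, **they do not depend on $\delta$ or $\ell$**.

*Step 2: the family of quadratics.* The unknowns are a symmetric matrix $V$ and a skew matrix $Y$, both $\ell\times\ell$, with $\|V\|,\|Y\|\le\sqrt\delta$. On $\mathbb R^d=\mathbb R^\ell\oplus(\mathbb R^p\otimes\mathbb R^\ell)$, define
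$$I-\eta H_k=G_k=\begin{pmatrix}A&\delta C_k^\top\\\delta C_k&B_k\otimes I\end{pmatrix},$$
where
$$A=A_0+\delta^2\big(V-g(A_0)\big),\qquad C_k=a^{(k)}\otimes I+b^{(k)}\otimes Y .$$
For small $\delta$, we have $\|H_k\|<L$ and $\lambda_{\min}(\bar H)\le-\gamma'+O(\delta^2)<-\gamma$. Also $\|H_k-H_l\|\le|J_0|/\eta+O(\delta)$, which can be made arbitrarily small.

Identify $\mathbb R^\ell$ with the sequences that are constant over times and nodes and are supported on the first block. With respect to this subspace and its orthogonal complement,
$$SG=\begin{pmatrix}A&\delta C^\top\\\delta SC&T+O(\delta)\end{pmatrix},\qquad T=(S_\perp\otimes A_0)\oplus(SB\otimes I).$$
Here $Cu$ is the time-constant sequence $(C_ku)_k$ in the second block. We seek $X$ such that
$$SG\binom I{\delta X}=\binom I{\delta X}Z.\tag{5}$$
Its two rows read
$$A+\delta^2C^\top X=Z,\qquad XZ-(T+O(\delta))X=SC.\tag{6}$$

*Step 3: the second equation.* The compact set $(J\cdot\operatorname{spec}S_\perp)\cup\operatorname{spec}(SB)$ is disjoint from $J$. Indeed, each eigenvalue of $S_\perp$ is either a root of unity other than $1$ or has modulus at most $\rho^{m/P}<\alpha/\beta$, and $\|SB\|<\alpha$. Fix a contour around $J$ that leaves this set outside.

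The operator $\mathcal LX=XA_0-TX$ has inverse
$$\mathcal L^{-1}F=\frac1{2\pi\mathrm i}\oint(z-T)^{-1}F(z-A_0)^{-1}dz ,$$
as one checks on each eigenvector of $A_0$. After an orthogonal diagonalization of $A_0$, the matrix $T$ is a direct sum of copies of $SB$ and of matrices $\lambda S_\perp$ with $\lambda\in J$. Both resolvents are therefore $O(1)$ on the contour, and $\|\mathcal L^{-1}\|=O(1)$.

For small $\delta$, the second equation in (6) thus has a unique solution, continuous in $(V,Y)$. It satisfies
$$X=\mathcal L^{-1}(SC)+O(\delta)=\sum_{j\ge1}(SB)^{j-1}SC\,A_0^{-j}+O(\delta).$$
By the definition of $\Gamma_j$,
$$C^\top(SB)^{j-1}SC=\langle\mathbf a,\Gamma_j\mathbf a\rangle I+\langle\mathbf a,\Gamma_j\mathbf b\rangle Y+\langle\mathbf b,\Gamma_j\mathbf a\rangle Y^\top+\langle\mathbf b,\Gamma_j\mathbf b\rangle Y^\top Y .$$
Since $Y^\top=-Y$ and $\|Y\|^2\le\delta$, we obtain
$$C^\top X=g(A_0)+Ys(A_0)+O(\delta).$$

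*Step 4: the first equation.* Put $\Sigma=s(A_0)\succeq s_0I$. Since $Z-A_0=O(\delta^3)$, the first equation in (6) becomes
$$V+Y\Sigma=\mathcal R(V,Y),$$
where $\mathcal R$ is continuous and $\|\mathcal R\|=O(\delta)$.

For any matrix $F$, the equation $V+Y\Sigma=F$ is solved by
$$Y=\int_0^\infty e^{-t\Sigma}(F-F^\top)e^{-t\Sigma}dt,\qquad V=F-Y\Sigma .$$
This $Y$ is skew. It satisfies $Y\Sigma+\Sigma Y=F-F^\top$, so $V$ is symmetric. Both have norm $O(\|F\|)$.

For small $\delta$, composing this solution map with $\mathcal R$ sends the compact convex set $\{\|V\|,\|Y\|\le\sqrt\delta\}$ into itself. Brouwer's theorem gives $V$ and $Y$ for which (5) holds.

*Step 5: stability.* Let $E_t$ be the time-$t$ component of $\binom I{\delta X}$. Equation (5) says that $W_tGE_t=E_{t+1}Z$. Hence $\mathcal ME_1=E_1Z^P$.

Let $\mathcal U$ be the space of consensus vectors supported on the first block. The map $E_1$ is within $O(\delta)$ of the inclusion of $\mathcal U$. Its range is therefore the graph of a map $X':\mathcal U\to\mathcal U^\perp$ of norm $O(\delta)$. On this invariant subspace, the only eigenvalue of $\mathcal M$ is $z_0^P<1$.

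In block form over $\mathcal U\oplus\mathcal U^\perp$, the other eigenvalues of $\mathcal M$ are those of $\mathcal M_{22}-X'\mathcal M_{12}$. Replacing each $G_k$ by $A_0\oplus(B_k\otimes I)$ changes $\mathcal M$ by $O(\delta)$. Consequently,
$$\|\mathcal M_{22}-X'\mathcal M_{12}\|\le\max\{\rho^m\beta^P,\|B\|^P\}+O(\delta)\le\alpha^P+O(\delta)<1$$
for small $\delta$. Thus $r(\mathcal M)<1$, and Lemma 4 completes the proof. ∎

### E. Proof of Corollary 1

Take the Hessians of Theorem 1(b) with $L/8$ in place of $L$, and let $\gamma=-\lambda_{\min}(\bar H)>0$. Replace $H_k$ by $(H_k+\gamma I)/(1+\eta\gamma)$. This divides $G$ by $1+\eta\gamma$, so it preserves $r(\mathcal M)<1$. Now $\bar H\succeq0$ has a unit null vector $e$. After adding a small positive multiple of $I-ee^\top$ to each $H_k$, we have
$$\ker\bar H=\mathbb Re,\qquad\|H_k\|\le L/2,\qquad r(\mathcal M)<1 .$$
Any product of $j$ consecutive factors $W_tG$ then has norm at most $c_0\theta_0^j$, for some $c_0\ge1$ and $\theta_0\in(0,1)$.

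Let $\psi(y)=y^2/2-2\sqrt{1+y^2}$. Its critical points are $0$ and $\pm\sqrt3$. Also $\psi''(0)=-1$ and $|\psi''|\le1$. Choose $0<\nu\le L/4$ with $\theta:=\theta_0+c_0\eta\nu<1$, and put
$$f_k(x)=\tfrac12x^\top H_kx+\nu R^2\psi(e^\top x/R).$$
Assumption 1 and the first property hold.

The gradient of the last term has norm at most $\nu\|x\|$. For $m_t=(\mathbb E\|\mathbf x_t\|^2)^{1/2}$, variation of constants gives
$$m_t\le b_t:=c_0\theta_0^{t-1}m_1+c_0\eta\sum_{s<t}\theta_0^{t-1-s}(\nu m_s+\sigma).$$
Since $b_{t+1}\le\theta b_t+c_0\eta\sigma$, the second property follows.

To obtain bounded heterogeneity, replace $f_k$ by $f+\chi\cdot(f_k-f)$, where $\chi$ is the cutoff of Lemma 4 with a sufficiently large radius. ∎

## Appendix B. Proof of Theorem 2

### A. One technical lemma

**Lemma 7.** *Let $d\ge32$ be a multiple of $16$. There are symmetric $d\times d$ matrices $A_0,A_1$ with*
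$$0\preceq A_1-A_0\preceq48I,\qquad\lambda_{\max}(A_0)\ge d/2-52,$$
*and a palindromic product $M$ of factors $e^{tA_0}$ and $e^{tA_1}$, with $t>0$, such that $\|M\|<1$.*

*Proof. Step 1: an arrangement of lines.* Define a permutation of $\{0,\dots,d-1\}$ by
$$\pi(16q+4a+c)=16q+4c+a,\qquad a,c\in\{0,1,2,3\}.$$
Let $\ell_j$ be the affine function with
$$\ell_j(0)=-4\lfloor j/4\rfloor,\qquad\ell_j(1)=-4\lfloor(\pi(j)+2)/4\rfloor .$$
Since $|\pi(j)-j|\le9$, we have $|\ell_j(b)+j|\le11.7$ on $[b_0,b_1]:=[-\frac1{20},\frac{21}{20}]$.

At $b=0$, the lines meet in groups of four, with $0,4,\dots,d-4$ lines above the group. At $b=1$, there are groups of four with $2,6,\dots,d-6$ lines above. Lines in the same group at $b=0$ have different values at $b=1$. So all lines are distinct, and the slopes within each group are distinct.

Number the lines of each group $1,2,3,4$ by increasing slope. At the meeting time, raise line 3 by $\delta$ and line 2 by $\delta^2$. The values at $b=0$ and $b=1$ can be changed independently, and the slopes change by $O(\delta)$. For small $\delta$, the following holds within each group.

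- At offsets $-\delta^{1/2},0,\delta^{1/2}$ from the meeting time, the highest line is $1,3,4$ respectively.
- At offsets $-\delta^{3/2},0,\delta^{3/2}$, the highest two lines are $\{3,1\},\{3,2\},\{3,4\}$ respectively.

Thus, for each $1\le i\le d-2$, there are three times at which the $i$ strictly highest lines are
$$\mathcal T\cup\{j_1\},\qquad\mathcal T\cup\{j_2\},\qquad\mathcal T\cup\{j_3\},$$
for one set $\mathcal T$ and distinct $j_1,j_2,j_3$. A further small perturbation preserves this and makes all subset sums of the slopes distinct.

Put $A(b)=\operatorname{diag}(\ell_j(b))-\zeta\mathbf 1\mathbf 1^\top$, with $\zeta>0$ small. Then
$$\|A(b)+\operatorname{diag}(0,1,\dots,d-1)\|\le12\qquad(b_0\le b\le b_1).\tag{7}$$
Let $\mathcal S$ be the semigroup generated by $e^{tA(b_0)}$ and $e^{tA(b_1)}$, $t\ge0$. It is path connected.

*Step 2: a vanishing matrix coefficient.* Let $i\le d-2$. We claim that for every nonzero vector $v\in\wedge^i\mathbb R^d$ and every nonzero functional $l$, some $U\in\mathcal S$ satisfies $l((\wedge^iU)v)=0$.

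First, $\mathcal S$ acts irreducibly on $\wedge^i\mathbb R^d$. The difference of the two induced generators is diagonal with simple spectrum, so an invariant subspace is spanned by coordinate vectors. The term $\zeta\mathbf 1\mathbf 1^\top$ connects any two coordinate vectors whose index sets differ in one element.

Let $b^{(1)},b^{(2)},b^{(3)}$ be the three times from Step 1. Let $v_a$ be the top unit eigenvector of $\wedge^ie^{A(b^{(a)})}$ that is close to $e_{\mathcal T}\wedge e_{j_a}$. For $a\ne c$ and small $\zeta$, first-order perturbation theory gives
$$\langle v_a,v_c\rangle=-\frac\zeta{(\ell_{j_a}-\ell_{j_c})(b^{(a)})}-\frac\zeta{(\ell_{j_c}-\ell_{j_a})(b^{(c)})}+O(\zeta^2)<0 .$$

Let $\overline{\mathcal S}$ be the closure of the positive multiples of $\wedge^i\mathcal S$. This is a semigroup. By the Lie product formula, it contains $\wedge^ie^{tA(b)}$ for $b\in[b_0,b_1]$. Letting $t\to\infty$ shows that it contains the projectors $\Pi_a=v_av_a^\top$. Since $\Pi_1\Pi_2\Pi_3\Pi_1$ is a negative multiple of $\Pi_1$, it also contains $-\Pi_1$.

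By irreducibility, there are $U_1,U_2\in\mathcal S$ with
$$l\big((\wedge^iU_2)\Pi_1(\wedge^iU_1)v\big)\ne0 .$$
So $U\mapsto l((\wedge^iU)v)$ takes both signs on $\mathcal S$. The claim follows by connectedness.

*Step 3: equalizing the growth rates.* For a product $M\in\mathcal S$ of total time $|M|>0$, let $\chi_1\ge\dots\ge\chi_d$ be the logarithms of the moduli of its eigenvalues, divided by $|M|$. By (7), $\chi_d\ge-d-11$. Hence
$$\Psi(M)=\sum_{i=1}^d(\chi_1+\dots+\chi_i)=\frac1{|M|}\sum_{i=1}^d\log r(\wedge^iM)$$
is bounded below. Choose $M$ with $\Psi(M)<\inf\Psi+1/(2d)$.

Suppose that $\chi_i-\chi_{i+1}\ge1/d$ for some $i\le d-2$. Then $\wedge^iM$ has a simple real dominant eigenvalue $\lambda$, with right and left eigenvectors $v$ and $l$. Take $U$ from Step 2. The leading term of $\wedge^i(M^kUM^k)$ vanishes, so
$$\|\wedge^i(M^kUM^k)\|\le|\lambda|^{2k}e^{-k|M|/d+o(k)} .$$
As $k\to\infty$, the $i$-th term of $\Psi$ drops by at least $1/(2d)$. By Gelfand's formula, no other term increases in the limit. This contradicts the choice of $M$.

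Thus $\chi_j\ge\chi_1-1$ for all $j\le d-1$. Taking determinants and using (7) gives $\sum_j\chi_j\le-d(d-1)/2+12d$. Therefore
$$(d-1)(\chi_1-1)\le-d(d-1)/2+13d+11,$$
which implies $\chi_1\le-d/2+15$.

Set
$$A_0=A(b_0)+(d/2-40)I,\qquad A_1=A(b_1)+(d/2-16)I .$$
The stated bounds on $A_0$ and $A_1$ follow from (7). The product $M'$ corresponding to $M$ has $r(M')\le e^{-|M|}<1$. For large $k$, the product $(M'^k)^\top M'^k$ has norm less than $1$. It is palindromic because each factor is symmetric. ∎

### B. Proof of Theorem 2(a)

Put $h=11\varepsilon L$, and let $x^*$ have depth greater than $4dh$. Write $H^*=\nabla^2f(x^*)$. One of the $d$ intervals $(4jh,4(j+1)h)$, $0\le j<d$, contains no eigenvalue of $-H^*$. Split $u=u^++u^-$ along the eigenspaces above and below this interval. The upper space is nonzero.

Choose a ball around $(x^*,\dots,x^*)$ on which all local Hessians are within $\varepsilon L$ of their values at $x^*$. Consider two runs that stay in this ball from time $t_0$ on. By Lemma 2(i), their difference satisfies
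$$\|u_{t+1}-(I-\eta H^*)u_t\|\le\eta h\|u_t\|\qquad(t\ge t_0).$$
If $\|u_t^+\|>\|u_t^-\|$, then
$$\|u_{t+1}^+\|\ge\big(1+\eta h(4j+4-\sqrt2)\big)\|u_t^+\|,\qquad\|u_{t+1}^-\|\le\big(1+\eta h(4j+\sqrt2)\big)\|u_t^+\| .$$
The inequality $\|u^+\|>\|u^-\|$ would then persist, and $u_t^+$ would be unbounded. Hence $\|u_{t_0}^+\|\le\|u_{t_0}^-\|$.

The averages $\bar x_{t_0}$ of all such runs therefore lie on a Lipschitz graph over a proper subspace, which is a null set. By Lemma 2(i), the map $\bar x_1\mapsto\bar x_{t_0}$ has a Lipschitz inverse on its range. So the corresponding initial points also form a null set. A countable union over balls and over $t_0$ gives $\mathsf D_d\le44d\varepsilon L$. ∎

### C. Proof of Theorem 2(b)

Apply Lemma 7 in dimension $d'=16\lfloor d/16\rfloor$. In the remaining coordinates, give every node the curvature $L/2$. These coordinates converge to zero, and we ignore them. Constants in $O(\cdot)$ now depend only on $d$ and $\omega$.

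*Step 1: the instance.* Let $b_t=\sum_{s<t}\rho_{s,t-1}$, so that $b_{t+1}=\rho^{w_t}(b_t+1)$. When communication occurs every $s$ steps, the periodic solution of this recursion has mean
$$\beta_s=\frac{s\rho}{1-\rho}+\frac{s-1}2 .$$
For $\tau\ge2$, we have $K/4\le\beta_\tau-\beta_1\le K$ and $\beta_1\le\beta_\tau-\beta_1$. Define $H_k=\bar H+\phi_kC$, where
$$C=\frac L2\Big(\frac{A_1-A_0}{48}\Big)^{1/2},\qquad h=\frac{\eta^2L^2\omega(\beta_\tau-\beta_1)}{192},\qquad-\eta\bar H=hA_0-\eta^2\omega\beta_1C^2 .$$
Then
$$-\eta\bar H+\eta^2\omega\beta_1C^2=hA_0,\qquad-\eta\bar H+\eta^2\omega\beta_\tau C^2=hA_1.\tag{8}$$
We have $\|C\|\le L/2$ and $\|\bar H\|=O(\varepsilon L)$, so $\|H_k\|<L$ for small $\varepsilon$. The depth satisfies
$$-\lambda_{\min}(\bar H)\ge\frac h\eta\Big(\frac{d'}2-100\Big)\ge\frac{hd}{4\eta}\ge\frac{\omega d\varepsilon L}{4000}.$$

*Step 2: the scheme.* Replace each factor $e^{tA_c}$ of $M$ by a phase of $\tau\lceil t/(h\tau)\rceil$ steps. In that phase, communicate at every step if $c=0$, and at every $\tau$-th step if $c=1$. Repeat the phases periodically. The gaps are at most $\tau$ and form a palindrome, so the scheme is reversible. Its period is $P=O(1/(\eta L\varepsilon))$.

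*Step 3: averaging over one period.* Consider a run on these quadratics that starts in $\mathcal K_1$ with $\|u_1\|=1$. By Lemma 2, $\|u_{t+1}-u_t\|=O(\eta L\varepsilon)\|u_t\|$. Throughout the period, therefore, $\|u_t\|=O(1)$ and $\|\mathbf v_t\|=O(\varepsilon)$. The total variation of $u_t$ over the period is $O(1)$.

Let $p_t=\frac1n\sum_k\phi_kx_t^{(k)}$, so that $\|p_t\|\le\|\mathbf v_t\|$. The iteration gives
$$u_{t+1}=u_t-\eta\bar Hu_t-\eta Cp_t,\qquad p_{t+1}=\rho^{w_t}\big(p_t-\eta\omega Cu_t+O(\eta L\varepsilon)\big).$$
By (3), $\sum_s\rho_{s,t-1}=O(K)$ and $\sum_s(t-s)\rho_{s,t-1}=O(K^2)$. Unrolling the second recursion and replacing $u_s$ by $u_t$ yields
$$p_t=-\eta\omega b_tCu_t+O\big(\varepsilon^2+\varepsilon e^{-t/K}\big).$$
Hence, for $t\le P$,
$$u_{t+1}=u_1+\sum_{s\le t}\big(-\eta\bar H+\eta^2\omega b_sC^2\big)u_s+O(\varepsilon).\tag{9}$$

Let $\bar b_s\in\{\beta_1,\beta_\tau\}$ be the mean for the phase that contains $s$. After $j$ steps of a phase, $b_s$ is within $O(Ke^{-j/K})$ of the periodic solution. There are $O(1)$ phases, so the partial sums of $b_s-\bar b_s$ are $O(K^2)$. By summation by parts, replacing $b_s$ with $\bar b_s$ in (9) costs $O(\eta^2L^2K^2)=O(\varepsilon^2)$.

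Now (8), the discrete Gronwall inequality and $h\tau=O(\varepsilon^2)$ give
$$u_{P+1}=Mu_1+O(\varepsilon).$$
The run is again in $\mathcal K_1$ at the start of the next period. Since $\|M\|<1$, every run from a consensus point tends to $0$ when $\varepsilon$ is small. Lemma 4 completes the proof. ∎

## Appendix C. Proofs for the Two Update Schemes

### A. Proof of Theorem 3

We use the Löwner–Heinz inequality [19]: if $0\preceq X\preceq Y$ and $0\le a\le1$, then $X^a\preceq Y^a$.

Here $G\succ0$ and $\mathcal M=(WG)^{I_2}G^{I_1}$. Put $B=G^{1/2}WG^{1/2}\succeq0$ and $r=r(\mathcal M)$. The matrix $\mathcal M$ is similar to $G^{I_1/2}B^{I_2}G^{I_1/2}$, so $B^{I_2}\preceq rG^{-I_1}$. Taking the power $1/I_2$ and multiplying by $G^{-1/2}$ on both sides gives
$$W\preceq r^{1/I_2}G^{-\theta},\qquad\theta=(I_1+I_2)/I_2\ge1 .$$

Let $\mathbf y$ be the unit consensus vector along the most negative eigenvector of $\bar H$. Since $W\succeq0$ and $W\mathbf y=\mathbf y$, the projector onto $\mathbf y$ is at most $W$. Hence $\langle\mathbf y,G^\theta\mathbf y\rangle\le r^{1/I_2}$. By Jensen's inequality,
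$$(1+\eta\gamma)^\theta=\langle\mathbf y,G\mathbf y\rangle^\theta\le r^{1/I_2}.$$
This proves the spectral bound. Lemma 3 then gives $\mathsf D(\mathcal I^1)=0$. ∎

### B. Proof of Theorem 4

From some time on, $\mathcal I^2$ communicates at every step. The spectral bound of Theorem 3 with $(I_1,I_2)=(0,1)$, together with Lemma 3, gives $\mathsf D(\mathcal I^2)=0$.

In the restarted scheme, each period has a unique longest run of communicating steps. It is preceded by exactly one local step and followed by $I_1\ge2$ local steps. A reflection that preserved the scheme would send longest runs to longest runs and exchange these two lengths, which is impossible. The scheme is therefore irreversible, and Theorem 1(b) gives $\mathsf D=L$. ∎
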